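# OPTIMAL FEEDBACK LAWS FOR PARABOLIC CONTROL PROBLEMS WITH POINTWISE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the feedback synthesis problem for linear parabolic equations with a pointwise lower bound $\psi$ on the state, a Tikhonov term, and distributed controls that may be localized and box-constrained. The spatial dimension is arbitrary, and the state costs need only be Lipschitz on bounded sets. With $A$ the elliptic operator, we assume that $A\psi$ is upper semicontinuous, bounded above, and not larger than the upper control bound. The optimal trajectories are then exactly the solutions of a closed-loop inclusion. If optimal controls are unique, the feedback law is single-valued, its points of $L^2$-continuity are characterized by a pointwise tangency condition, and a sampled implementation with a limiter is robust to measurement errors. For convex $C^1$-costs and controls without bounds, acting either on the whole domain or, if $A\psi\le0$, on an open subset with negligible boundary, the value function is Fréchet differentiable at every feasible state. It is then the unique classical solution of a Hamilton–Jacobi–Bellman boundary value problem on a set with empty interior. An example shows that its gradient need not be continuous everywhere.

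**Mathematics Subject Classification.** 35K10, 49K20, 49L12, 49N35, 93C20.

*Keywords and phrases:* Optimal control, parabolic equation, state constraints, feedback law, value function, Hamilton–Jacobi–Bellman equation.

## 1. INTRODUCTION

This paper is about the closed-loop solution of the problems

$$
\left.\begin{aligned}
\text{Minimize }\ & J(y,u):=\int_\tau^T\Big(j(t,y)+\frac\nu2\|u\|_{L^2(\Omega)}^2\Big)dt+\phi(y(T))\\
\text{s.t. }\ & \partial_ty+Ay=u\ \text{ in }(\tau,T)\times\Omega,\qquad \operatorname{tr}(y)=0,\qquad y(\tau)=\xi,\\
\text{and }\ & y\ge\psi,\qquad u_a\le u\le u_b\quad\text{a.e. in }(\tau,T)\times\Omega.
\end{aligned}\right\}\tag{P}
$$

Here, $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain, $A$ is a second-order elliptic operator, $\nu>0$, and $j$ and $\phi$ may be non-convex and non-smooth. The bounds $u_a\le0\le u_b$ may be infinite or vanish on parts of $\Omega$, so localized controls are included. The initial state $\xi$ ranges over
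$$K:=\{\xi\in L^2(\Omega)\mid \xi\ge\psi\},$$
and $V(\tau,\xi)$ denotes the optimal value. We suppose that $A\psi$ is upper semicontinuous and bounded above, and that $A\psi\le u_b$. Section 2 contains the full list of assumptions.

Our results are as follows.

1. Optimal controls are continuous from $[\tau,T)$ to $L^2(\Omega)$. Their initial values define a feedback map $\mathcal F(\tau,\xi)$, and an admissible pair is optimal if and only if $u(t)\in\mathcal F(t,y(t))$ for a.a. $t$ (Theorem 4.2).

2. If optimal controls are unique, as they are for convex costs, then $\mathcal F=\{F\}$. The law $F$ is continuous in $L^2(\Omega)$ at $(\tau,\xi)$ if and only if $F(\tau,\xi)\ge A\psi$ a.e. on $\{\xi=\psi\}$. This holds for all $\xi\in K\cap H^2(\Omega)\cap H_0^1(\Omega)$, and in particular along optimal trajectories after the initial time (Theorem 4.3). It can fail for a state that belongs to $C^{1,\alpha}$ for all $\alpha<1$ (Example 4.5).

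3. Under the same uniqueness assumption, one may evaluate $F$ at inexact measurements, hold the value, and correct it pointwise where the state reaches the bound. The resulting admissible controls converge to the optimal one as the step size and the errors tend to zero (Theorem 5.2).

4. Let the costs be convex and $C^1$, and let the controls range over $L^2(\omega)$, where either $\omega=\Omega$, or $A\psi\le0$ and $\omega$ is open with negligible boundary. Then $V(\tau,\cdot)$ is Fréchet differentiable on all of $K$, and $F=-\nu^{-1}\mathbf 1_\omega\nabla V$. Moreover, $V$ is the unique classical solution of a Hamilton–Jacobi–Bellman (HJB) equation with a pointwise boundary condition (Theorem 5.4).

For linear-quadratic problems without constraints, the optimal feedback comes from the Riccati equation [16]. Extensions to convex and semilinear problems are given in [2, 7]. For state constraints in finite dimensions, see [5, 19]. Two obstacles stand in the way of a corresponding theory for (P):

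- The set $K$ has empty interior in $L^2(\Omega)$. Thus every state is a boundary point, and even convexity of $V(\tau,\cdot)$ does not imply continuity.
- The multiplier of the state constraint is a measure. The usual optimality system then only places the adjoint state in $L^r(\tau,T;W^{1,s}(\Omega))$ for certain $r,s<2$, see [9]. A feedback law, however, is determined by the adjoint state at one instant.

Infinite-dimensional HJB equations with state constraints have been studied by means of generalized solutions [6, 8, 15]. Kocan and Soravia [15] allow constraint sets with empty interior and identify the value function as a minimal viscosity supersolution. Calvia, Federico and Gozzi [4] treat positivity constraints through an explicitly solvable auxiliary problem.

The closest work is that of Christof and Vexler [10]. Under the condition $A\psi\le0$, they recast (P) as a control problem for the parabolic obstacle problem and obtain adjoint states in $L^\infty(0,T;L^2(\Omega))$. Their reformulation gives access to Barbu's feedback inclusions with generalized gradients [1, Chap. 5], which are necessary conditions for optimality. We are not aware of earlier results that provide a well-posed closed loop, a description of the continuity points of the feedback law, or classical HJB solutions for (P) with an active state constraint.

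We take from [10] the observation that reflection at the obstacle is a pointwise change of the control. The new ingredient is a set of three inequalities that compare the adjoint state at two times (Definition 3.1). They show that an initial layer of the adjoint state has a sign, lives on $\{\xi=\psi\}$, and cannot cross the level $-\nu A\psi$. We derive them from the Lavrentiev regularization of [17, 18], shifted by $A\psi$. This derivation does not need $A\psi\le0$.

Section 2 treats the value function, and Section 3 the adjoint state. The feedback law is constructed in Section 4. Section 5 applies it to sampled control and to the HJB equation. A compactness lemma is proved in the appendix.

### 1.1. Remarks on the notation

We write $H:=L^2(\Omega)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$, and $D:=H^2(\Omega)\cap H_0^1(\Omega)$. The set $K$ always carries the topology of $H$. We put $r^+:=\max(r,0)$ and $r^-:=\max(-r,0)$. The symbol $|E|$ denotes Lebesgue measure.

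The Dirichlet realization of $A$ has the bilinear form $a$, and $-A$ generates the semigroup $S(t)$. This semigroup is self-adjoint, positivity preserving, contractive on $H$ and on $L^\infty(\Omega)$, and compact for $t>0$. The first eigenpair of $A$ is $(\lambda_1,e_1)$, with $e_1>0$ and $\|e_1\|=1$.

Finally, $U:=\{v\in H\mid u_a\le v\le u_b\}$, $\Pi$ is the pointwise projection onto $[u_a,u_b]$, and $\ell(t,y,u):=j(t,y)+\frac\nu2\|u\|^2$.

## 2. PROBLEM STATEMENT AND PRELIMINARY RESULTS

**Assumption 2.1** (Standing assumptions).

- $\Omega\subset\mathbb R^d$ is a bounded domain that is convex or of class $C^{1,1}$, and $T,\nu>0$.
- $Av=-\sum_{m,n}\partial_m(a_{mn}\partial_nv)+a_0v$, where $(a_{mn})$ is symmetric, uniformly elliptic and Lipschitz, and $0\le a_0\in L^\infty(\Omega)$.
- $j\colon[0,T]\times H\to[0,\infty)$ is measurable in $t$, and $j(\cdot,0)$ is bounded. The maps $j(t,\cdot)$ and $\phi\colon H\to[0,\infty)$ are Lipschitz on bounded sets, uniformly in $t$.
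- $u_a,u_b\colon\Omega\to[-\infty,\infty]$ are measurable, and $u_a\le0\le u_b$.
- $\psi\in H^2(\Omega)$ and $\operatorname{tr}(\psi)\le0$. The function $f:=A\psi$ has an upper semicontinuous representative with $f\le M$ for some $M\ge0$, and
$$f\le u_b\quad\text{a.e. in }\Omega.\tag{Y}$$

For $A=-\Delta$, the last item holds for every constant $\psi\le0$ and all control bounds. If $u_b\equiv\infty$, it holds for every $\psi\in C^2(\overline\Omega)$ with $\operatorname{tr}(\psi)\le0$.

For $\xi\in H$ and $u\in L^2(\tau,T;H)$, the state $y$ lies in $C([\tau,T];H)$, and in $H^1(s,T;H)\cap L^2(s,T;D)$ for each $s>\tau$. Weak convergence of controls and strong convergence of initial values imply uniform convergence of states. We call $u$, or the pair $(y,u)$, *admissible* if $u(t)\in U$ and $y(t)\in K$ for a.a. $t$. *Optimal* always means globally optimal.

Put $z:=y-\psi$. Stampacchia's lemma [10, Lem. A.1] gives
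$$u=f\quad\text{a.e. on }\{z=0\}.\tag{2.1}$$
The comparison principle yields $\psi\le S(h)\psi+\int_0^hS(r)f\,dr$, and hence
$$z(s)\ge S(s-t)z(t)+\int_t^sS(s-r)(u(r)-f)\,dr,\qquad \tau\le t\le s\le T.\tag{2.2}$$
Thus $u\equiv f^+$ is admissible for every $\xi\in K$.

Conversely, if $u_b\in H$, then (Y) is necessary for all states in $K$ to have an admissible control. Indeed, for $\xi=\psi$ and $0\le\varphi\in C_c^\infty(\Omega)$, admissibility implies
$$0\le(z(s),\varphi)\le\int_\tau^s\big((u_b-f,\varphi)-(z,A\varphi)\big)dt.$$
Dividing by $s-\tau$ and letting $s\searrow\tau$ gives (Y).

**Lemma 2.2** (Reflection at the obstacle). *Let $\xi\in K$, and let $v\in L^2(\tau,T;H)$ take values in $U$. The obstacle problem*
$$y\ge\psi,\quad \partial_ty+Ay\ge v,\quad(\partial_ty+Ay-v)(y-\psi)=0,\quad\operatorname{tr}(y)=0,\quad y(\tau)=\xi\tag{2.3}$$
*has a unique solution. It satisfies $v\le f$ a.e. on $\{y=\psi\}$ and is the state of the admissible control*
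$$u=v+(f-v)\mathbf 1_{\{y=\psi\}}.\tag{2.4}$$
*Two such solutions satisfy*
$$\|y_1(t)-y_2(t)\|\le e^{-\lambda_1(t-\tau)}\|\xi_1-\xi_2\|+\int_\tau^t\|v_1-v_2\|\,dr.$$

*Proof.* Problem (2.3) is the subgradient flow of $\frac12a(y,y)$ restricted to $K\cap H_0^1(\Omega)$, and this set is dense in $K$. Existence, uniqueness and the estimate follow from [3], as does $y(t)\in H_0^1(\Omega)$ for $t>\tau$. By [1, Thm. 4.3, Cor. 4.4], $y\in H^1(s,T;H)\cap L^2(s,T;D)$ for $s>\tau$. As in [10, Prop. 3.2], identity (2.1) now gives (2.4) and $v\le f$ on $\{y=\psi\}$. On this set, $u_a\le v\le f\le u_b$, so $u$ is admissible. ∎

**Proposition 2.3** (The value function). *Problem (P) is solvable for all $(\tau,\xi)\in[0,T)\times K$. With $V(T,\cdot):=\phi$, the function $V$ is continuous on $[0,T]\times K$. It is Lipschitz in $\xi$ on bounded sets, uniformly in $\tau$.*

*Proof.* The direct method gives existence. Comparison with $u\equiv f^+$ bounds optimal controls in $L^2(\tau,T;H)$, uniformly for bounded $\xi$.

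Let $(\bar y,\bar u)$ be optimal for $\xi$. Let $(y,u)$ be the pair from Lemma 2.2 with $v=\bar u$ and initial value $\xi'\in K$. Then $\|y(t)-\bar y(t)\|\le\|\xi'-\xi\|$. Moreover, $\lambda:=u-\bar u\ge0$ satisfies $u^2-\bar u^2\le2f\lambda\le2M\lambda$.

By (2.1), we have $\bar y>\psi=y$ a.e. on $\{\lambda>0\}$. Test the equation $\partial_tw+Aw=-\lambda$ for $w:=\bar y-y$ with $\min(1,w^+/\delta)$ and let $\delta\searrow0$. This gives
$$\int_\tau^T\!\!\int_\Omega\lambda\,dx\,dt\le\int_\Omega(\xi-\xi')^+dx.$$
Hence $V(\tau,\xi')\le V(\tau,\xi)+C\|\xi'-\xi\|$.

For continuity in time, use the dynamic programming principle on $[\tau,\tau+h]$, once with $\bar u$ and once with $f^+$. Together with the Lipschitz estimate, it yields
$$|V(\tau+h,\xi)-V(\tau,\xi)|\le C\big(\|S(h)\xi-\xi\|+\sqrt h\big).\qquad∎$$

## 3. FIRST-ORDER CONDITIONS AND THE INITIAL LAYER

Let $\Omega_a:=\{u_a<f\}$, and define
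$$\Theta:=\{\theta\in C^\infty(\overline\Omega)\mid\theta\le0\text{ on }\partial\Omega,\ \ \theta\le-\nu f\text{ a.e. in }\Omega_a\},\qquad \vartheta:=\sup_{\theta\in\Theta}\theta.$$
By Lindelöf's theorem, $\vartheta$ is the pointwise supremum of countably many elements of $\Theta$. The constant $-\nu M$ belongs to $\Theta$. Adding bump functions to it and using the upper semicontinuity of $f$, we see that
$$\vartheta\ge-\nu f\ \text{ in }\Omega,\qquad \vartheta=\infty\ \text{ on every open }O\subset\Omega\text{ with }|O\cap\Omega_a|=0.\tag{3.1}$$

**Definition 3.1** (Adjoint arc). Let $(y,u)$ be admissible on $[\tau,T]$. A right-continuous map $p\colon[\tau,T)\to H$ is an *adjoint arc with constant $L$* for $(y,u)$ if $u=\Pi(-p/\nu)$ a.e. and if, for all $\tau\le t<s<T$, $h:=s-t$, and $\theta\in\Theta$,
$$\|p(t)\|\le L,\qquad\big\|[p(t)-S(h)p(s)]^+\big\|\le Lh,\tag{3.2}$$
$$\big\|\big[(\theta-p(t))^+-S(h)(\theta-p(s))^+\big]^+\big\|\le(L+\|A\theta\|)h,\tag{3.3}$$
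$$\big(S(h)p(s)-p(t),\,y(t)-\psi\big)\le L\sqrt h.\tag{3.4}$$

These inequalities encode, in this order, the sign of the multiplier, the bound $p\ge-\nu f$ where the multiplier acts, and complementarity.

**Theorem 3.2** (Existence of adjoint arcs). *For each $R>0$, there is an $L>0$ such that every optimal pair $(\bar y,\bar u)$ with $\|\xi\|\le R$ has an adjoint arc $p$ with constant $L$. In addition,*
$$\int_\tau^T(p,\partial_tw+Aw)\,dt\le L\int_\tau^T\|w\|\,dt\tag{3.5}$$
*for all $w\in H^1(\tau,T;H)\cap L^2(\tau,T;D)$ that have compact support in $(\tau,T)$ and satisfy $w\ge-2(\bar y-\psi)$.*

*Proof.* Write $\bar z:=\bar y-\psi$.

*Step 1: Regularization.* For $\varepsilon\in(0,1)$ and $n\in\mathbb N$, minimize
$$J(y,u)+\frac12\int_\tau^T\|y-\bar y\|^2dt+\frac n2\int_\tau^T\big\|(f-u-z^+/\varepsilon)^+\big\|^2dt\tag{3.6}$$
over all $U$-valued controls. Here $y(\tau)=\xi+\varepsilon e_1$, $z=y-\psi$, and no state constraint is imposed. Minimizers exist by the direct method.

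The control $\hat u_\varepsilon:=\max(\bar u,f-\bar z/\varepsilon)$ is $U$-valued by (Y). Its state is at least $\bar y$, so the last term in (3.6) vanishes for it. By (2.1) and dominated convergence, $\hat u_\varepsilon\to\bar u$ in $L^2(\tau,T;H)$. The minimum of (3.6) is therefore at most $J(\bar y,\bar u)+o(1)$ as $\varepsilon\searrow0$, uniformly in $n$.

Fix $\varepsilon$. A weak accumulation point of the minimizers for $n\to\infty$ satisfies $\partial_tz+Az+z^+/\varepsilon\ge0$. By comparison,
$$z(t)\ge\varepsilon e^{-(\lambda_1+1/\varepsilon)(t-\tau)}e_1>0.$$
Since the states converge strongly along the subsequence, we can choose $n=n(\varepsilon)$ and a minimizer $(y_\varepsilon,u_\varepsilon)$ with
$$|\{z_\varepsilon\le0\}|\le\varepsilon.\tag{3.7}$$

Now let $\varepsilon\searrow0$. By (3.7), weak accumulation points of $u_\varepsilon$ are admissible for (P). The optimality of $\bar u$ and the second term in (3.6) force them to equal $\bar u$, and they force $J(y_\varepsilon,u_\varepsilon)\to J(\bar y,\bar u)$. Consequently, $u_\varepsilon\to\bar u$ in $L^2(\tau,T;H)$ and $y_\varepsilon\to\bar y$ in $C([\tau,T];H)$.

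*Step 2: The optimality system.* Define
$$\sigma_\varepsilon:=n(f-u_\varepsilon-z_\varepsilon^+/\varepsilon)^+,\qquad\mu_\varepsilon:=\varepsilon^{-1}\mathbf 1_{\{z_\varepsilon>0\}}\sigma_\varepsilon\ge0.$$
Let $v$ be a $U$-valued control, and let $w$ solve $\partial_tw+Aw=v-u_\varepsilon$ with zero initial and boundary values. Vary (3.6) in the direction $v-u_\varepsilon$ and use $(z_\varepsilon+sw)^+\ge z_\varepsilon^++s\mathbf 1_{\{z_\varepsilon>0\}}w$. This gives
$$0\le L_0\Big(\int_\tau^T\|w\|\,dt+\|w(T)\|\Big)+\int_\tau^T\big((\nu u_\varepsilon-\sigma_\varepsilon,v-u_\varepsilon)-(\mu_\varepsilon,w)\big)dt.$$
For small $\varepsilon$, the constant $L_0$ depends only on $R$ and the data.

The right-hand side is convex in $v$ and vanishes at $u_\varepsilon$. The sum and chain rules of convex analysis yield $\eta_\varepsilon\in L^\infty(\tau,T;H)$ and $\eta^T_\varepsilon\in H$, both of norm at most $L_0$, such that
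$$-\partial_tp_\varepsilon+Ap_\varepsilon=\eta_\varepsilon-\mu_\varepsilon,\qquad p_\varepsilon(T)=\eta_\varepsilon^T,\qquad u_\varepsilon=\Pi\big((\sigma_\varepsilon-p_\varepsilon)/\nu\big),\tag{3.8}$$
with $\operatorname{tr}(p_\varepsilon)=0$. Where $\sigma_\varepsilon>0$, we have $u_a\le u_\varepsilon<f\le u_b$, and thus $(\sigma_\varepsilon-p_\varepsilon)/\nu\le u_\varepsilon<f$. Hence, almost everywhere,
$$\sigma_\varepsilon(t,x)>0\quad\Longrightarrow\quad x\in\Omega_a\ \text{ and }\ p_\varepsilon>\sigma_\varepsilon-\nu f.\tag{3.9}$$

*Step 3: Uniform estimates.* Let $\tau\le t<s\le T$. Since $\mu_\varepsilon\ge0$,
$$p_\varepsilon(t)\le S(s-t)p_\varepsilon(s)+\int_t^sS(r-t)\eta_\varepsilon\,dr.$$
For $\theta\in\Theta$, the function $g:=\theta-p_\varepsilon$ is non-positive on $\partial\Omega$ and solves $-\partial_tg+Ag=A\theta-\eta_\varepsilon+\mu_\varepsilon$. By (3.9), $\mu_\varepsilon=0$ on $\{g>0\}$. Put
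$$\hat g(t):=S(s-t)g(s)^++\int_t^sS(r-t)\big(|A\theta|+|\eta_\varepsilon|\big)dr\ge0.$$
Testing the equation for $g-\hat g$ with $(g-\hat g)^+$ shows $g^+\le\hat g$.

For $s=T$ and $\theta=-\nu M$, these two estimates bound $p_\varepsilon$ in $C([\tau,T];H)$. They also show that $p_\varepsilon$ satisfies (3.2) and (3.3) with a uniform constant.

Testing (3.8) with $e_1$ gives $\int_\tau^T(\mu_\varepsilon,e_1)\,dt\le C$. Together with (3.7), this implies $\sigma_\varepsilon\to0$ in measure. By (3.9), $\sigma_\varepsilon\le(p_\varepsilon+\nu M)^+$, so $\sigma_\varepsilon\rightharpoonup0$ in $L^2(\tau,T;H)$. Since $0\le\mu_\varepsilon z_\varepsilon\le\sigma_\varepsilon(f-u_\varepsilon)$ and $u_\varepsilon$ converges strongly,
$$\int_\tau^T(\mu_\varepsilon,z_\varepsilon)\,dt\to0.\tag{3.10}$$

*Step 4: Passage to the limit.* By Lemma A.1, a subsequence of $p_\varepsilon(t)$ converges for all but countably many $t$ to a right-continuous map $p$ satisfying (3.2) and (3.3). From (3.8), we get $\bar u=\Pi(-p/\nu)$.

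To prove (3.4), fix $s$ and set
$$d_\varepsilon(t):=\int_t^sS(r-t)\mu_\varepsilon\,dr=S(s-t)p_\varepsilon(s)-p_\varepsilon(t)+\int_t^sS(r-t)\eta_\varepsilon\,dr.$$
These functions are uniformly bounded in $H$. Pairing (2.2) with $\mu_\varepsilon$ and integrating in time gives
$$(d_\varepsilon(t),z_\varepsilon(t))\le\int_t^s(\mu_\varepsilon,z_\varepsilon)\,dr-\int_t^s(d_\varepsilon,u_\varepsilon-f)\,dr\le o(1)+C\sqrt{s-t}.$$
This yields (3.4) at points of convergence, and then everywhere by right-continuity.

Finally, let $w$ be as in (3.5). Choose $\zeta\in C_c^\infty(\tau,T)$ with $0\le\zeta\le1$ and $\zeta=1$ on the support of $w$. Then $w_\varepsilon:=w+2\zeta(\bar y-y_\varepsilon)\ge-2\zeta z_\varepsilon$, so
$$\int_\tau^T\big((\eta_\varepsilon,w_\varepsilon)-(p_\varepsilon,\partial_tw_\varepsilon+Aw_\varepsilon)\big)dt=\int_\tau^T(\mu_\varepsilon,w_\varepsilon)\,dt\ge-2\int_\tau^T(\mu_\varepsilon,z_\varepsilon)\,dt.$$
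Step 1 and (3.10) give (3.5) in the limit. ∎

**Corollary 3.3** (Continuity up to the initial time). *Every optimal control belongs to $C([\tau,T);H)$ and satisfies $\|\bar u(t)\|\le L/\nu$. For $\varepsilon>0$, it is bounded in $H^1(\tau+\varepsilon,T-\varepsilon;H)$ in terms of $\varepsilon$, $R$ and the data. Its state satisfies $\bar y(t)\in D$ for all $t\in(\tau,T)$.*

*Proof.* The bound and the right-continuity, including at $t=\tau$, follow from $\bar u=\Pi(-p/\nu)$. In the interior, we use difference quotients in the manner of Frehse [12]; see [14] for a finite-dimensional counterpart.

Let $\zeta\in C_c^\infty(\tau,T)$ with $0\le\zeta\le1$. For small $h>0$, put $\delta g:=g(\cdot+h)-g$ and $\delta^*g:=g(\cdot-h)-g$. All norms in this paragraph are those of $L^2(\tau,T;H)$. Set $N:=\|\zeta\delta\bar u\|$ and $v:=\zeta\delta\bar y$. Then $\|v\|\le Ch$, and maximal regularity gives $\|\partial_tv\|\le N+Ch$. The function
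$$w:=-\delta^*(\zeta v)=\zeta^2\,\delta\bar y+\zeta^2(\cdot-h)\,\delta^*\bar y$$
satisfies $w\ge-2(\bar y-\psi)$ and $\partial_tw+Aw=-\delta^*(\zeta^2\delta\bar u+2\zeta'v)$. Since $\Pi$ is a projection, $-\delta p\,\delta\bar u\ge\nu(\delta\bar u)^2$. Thus (3.5) implies
$$\nu N^2\le C\big(\|\delta^*(\zeta v)\|+\|\delta^*(\zeta'v)\|\big)\le Ch(N+h).$$

Hence $N\le Ch$, which is the $H^1$-bound. In particular, $\bar u$ is locally Hölder continuous in $(\tau,T)$. Since $S$ is analytic, $\bar y(t)\in D$ there. ∎

The next lemma describes how the initial values of adjoint arcs can fail to converge.

**Lemma 3.4** (Structure of the initial layer). *Let $(\tau_n,\xi_n)\to(\tau,\xi)$ in $[0,T)\times K$. Let $p_n$ be adjoint arcs, with a common constant, of optimal pairs for $(\tau_n,\xi_n)$. Then a subsequence converges, at all but countably many times, to an adjoint arc $p$ of an optimal pair for $(\tau,\xi)$. Along this subsequence, $q_n:=p_n(\tau_n)$ and $q:=p(\tau)$ satisfy*
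$$(q_n-q)^+\to0,\qquad(\min(q,\vartheta)-q_n)^+\to0,\qquad\mathbf 1_{\{\xi>\psi\}}(q_n-q)\to0\quad\text{in }H.\tag{3.11}$$

*Proof.* Lemma A.1 provides the subsequence and $p$. The controls $\Pi(-p_n/\nu)$ converge boundedly at almost every time, so the states and the costs converge as well. The limit pair is admissible, and it is optimal because $V$ is continuous. Inequality (3.4) passes to the limit.

Since $p$ is right-continuous at $\tau$, a diagonal choice gives $s_n>\tau_n$ with $h_n:=s_n-\tau_n\to0$ and $p_n(s_n)\to q$. Consequently,
$$S(h_n)p_n(s_n)\to q,\qquad S(h_n)(\theta-p_n(s_n))^+\to(\theta-q)^+.$$

The first assertion in (3.11) now follows from (3.2). From (3.3), we obtain $(\min(q,\theta)-q_n)^+\to0$ for each $\theta\in\Theta$. The same then holds for finite maxima of elements of $\Theta$, and monotone convergence gives the second assertion.

By (3.4), $\limsup_n(q-q_n,\xi-\psi)\le0$. Combined with the first assertion, this shows
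$$\int_\Omega|q_n-q|(\xi-\psi)\,dx\to0.$$
Thus $q_n\to q$ in measure on $\{\xi>\psi\}$. Lemma A.1(i) and Vitali's theorem give the third assertion. ∎

## 4. THE OPTIMAL FEEDBACK LAW

**Definition 4.1** (Feedback map). For $(\tau,\xi)\in[0,T)\times K$, let
$$\mathcal F(\tau,\xi):=\{\bar u(\tau)\mid\bar u\text{ is optimal for }(\tau,\xi)\}\subset U.$$

By Corollary 3.3, $\mathcal F$ is well defined, non-empty and bounded on bounded sets. We say that (P) is *uniquely solvable* if it has exactly one solution for every $(\tau,\xi)$. This holds whenever $j(t,\cdot)$ and $\phi$ are convex. In the uniquely solvable case, we write $\mathcal F=\{F\}$.

**Theorem 4.2** (Synthesis). *An admissible pair $(y,u)$ is optimal if and only if*
$$u(t)\in\mathcal F(t,y(t))\quad\text{for a.a. }t\in(\tau,T).\tag{4.1}$$
*In that case, $\mathcal F(t,y(t))=\{u(t)\}$ for all $t\in(\tau,T)$. If (P) is uniquely solvable, then the optimal state is the only $K$-valued mild solution of*
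$$\partial_ty+Ay=F(t,y),\qquad y(\tau)=\xi.$$

*Proof.* Let $u$ be optimal and $t\in(\tau,T)$. Replacing $u$ after time $t$ by any optimal control for $(t,y(t))$ gives another optimal control for $(\tau,\xi)$. That control is continuous at $t$, so $\mathcal F(t,y(t))=\{u(t)\}$.

Conversely, suppose that the inclusion in (4.1) holds a.e. on $(\tau,T_1)$ for some $T_1\le T$. Then $u$ is essentially bounded in $H$ on this interval. Define
$$g(t):=V(t,y(t))+\int_\tau^t\ell(r,y,u)\,dr.$$
Let $(y^t,u^t)$ be optimal for $(t,y(t))$. The dynamic programming principle gives
$$g(t+h)-g(t)=V(t+h,y(t+h))-V(t+h,y^t(t+h))+\int_t^{t+h}\big(\ell(r,y,u)-\ell(r,y^t,u^t)\big)dr.$$
By Proposition 2.3, it follows that
$$|g(t+h)-g(t)|\le C\int_t^{t+h}\|u-u^t\|\,dr.$$
Hence $g$ is Lipschitz on $[\tau,T_1]$.

Almost every $t$ is a Lebesgue point of $u$ at which we may choose $u^t(t)=u(t)$. The right-continuity of $u^t$ then makes the last integral $o(h)$. So $g$ is constant, and $u|_{(\tau,T_1)}$ is the initial part of an optimal control. Taking $T_1=T$ proves the converse, and the last assertion follows. ∎

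The continuity of the feedback map is governed by the tangency condition
$$v\ge f\quad\text{a.e. on }\{\xi=\psi\}\qquad\text{for all }v\in\mathcal F(\tau,\xi).\tag{T}$$

**Theorem 4.3** (Continuity of the feedback map). *Let $(\tau,\xi)\in[0,T)\times K$.*

*(i) Suppose that (T) holds. If $(\tau_n,\xi_n)\to(\tau,\xi)$ in $[0,T)\times K$ and $v_n\in\mathcal F(\tau_n,\xi_n)$, then a subsequence of $v_n$ converges in $H$ to an element of $\mathcal F(\tau,\xi)$.*

*(ii) Condition (T) holds if $\xi\in D$ or if $\xi>\psi$ a.e. Every selection of $\mathcal F$ is continuous at every point that an optimal trajectory reaches after its initial time and before $T$.*

*(iii) If (P) is uniquely solvable, then $F$ is continuous at $(\tau,\xi)$ if and only if (T) holds.*

*Proof.* (i) Choose optimal controls with initial values $v_n$, take their arcs from Theorem 3.2, and apply Lemma 3.4. Then $v_n=\Pi(-q_n/\nu)$, and $v:=\Pi(-q/\nu)$ belongs to $\mathcal F(\tau,\xi)$. By (3.11), $q_n\to q$ in $L^2(\Omega\setminus B)$, where
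$$B:=\{\xi=\psi\}\cap\{q>\vartheta\}.$$
On $B$, conditions (T) and (3.1) give
$$v\ge f\ge-\vartheta/\nu>-q/\nu.$$
The projection has thus increased its argument, so $v=u_a$ on $B$. In particular, $-\vartheta/\nu\le u_a$ there. The second assertion in (3.11) now gives $(-q_n/\nu-u_a)^+\to0$ in $L^2(B)$. Hence $v_n\to u_a=v$ in $L^2(B)$ as well.

(ii) The case $\xi>\psi$ is trivial. Let $\xi\in D$, and let $(\bar y,\bar u)$ be optimal. Since $\bar u$ is right-continuous,
$$(\bar y(\tau+h)-\xi)/h\to\bar u(\tau)-A\xi\quad\text{in }H.$$
On $\{\xi=\psi\}$, the quotient is non-negative and $A\xi=f$ a.e. This proves (T). The statement about selections follows from (i), Corollary 3.3 and Theorem 4.2.

(iii) Sufficiency follows from (i). For necessity, note that $\xi^0:=A^{-1}f^+\in K\cap D$. Choose compact sets $E_n\subset\{\xi=\psi\}$ that exhaust this set in measure. Choose smooth functions $g_n\ge0$ that vanish on $E_n$ and converge to $\xi-\psi$ in $H$. Finally, let $\chi_n\in C_c^\infty(\Omega)$ satisfy $0\le\chi_n\le1$, $\chi_n=1$ on $E_n$, and $\chi_n\to1$ pointwise. Then
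$$\xi_n:=\chi_n(\psi+g_n)+(1-\chi_n)\xi^0$$
belongs to $K\cap D$ and converges to $\xi$. By (ii), $F(\tau,\xi_n)\ge f$ on $E_n$. Continuity of $F$ at $(\tau,\xi)$ therefore implies (T). ∎

**Corollary 4.4** (Hölder continuity on reached states). *Let $j(t,\cdot)$ and $\phi$ be convex, and let $R,\varepsilon>0$ and $t\le T-\varepsilon$. Suppose that $\xi_1,\xi_2$ are the values at time $t$ of optimal states that started no later than $t-\varepsilon$ with norm at most $R$. Then*
$$\|F(t,\xi_1)-F(t,\xi_2)\|\le C(R,\varepsilon)\,\|\xi_1-\xi_2\|^{1/4}.$$

*Proof.* Let $w$ be the difference of the two optimal controls on $(t,T)$. Their mean is admissible for $(\xi_1+\xi_2)/2$, so
$$\frac\nu8\int_t^T\|w\|^2dr\le\frac{V(t,\xi_1)+V(t,\xi_2)}2-V\Big(t,\frac{\xi_1+\xi_2}2\Big)\le C\|\xi_1-\xi_2\|.$$
On $I:=(t,t+\varepsilon/2)$, we have $\|w(t)\|^2\le C\|w\|_{L^2(I;H)}\|w\|_{H^1(I;H)}$. Corollary 3.3 bounds the last factor. ∎

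We close this section with two examples. The first shows that $D$ in Theorem 4.3(ii) cannot be replaced by $H^s(\Omega)\cap H_0^1(\Omega)$ for any $s<2$.

**Example 4.5** (A point of discontinuity). Let $\Omega=(-4,4)$, $A=-\partial_x^2$, $\psi\equiv-1$, $U=H$, $T=\nu=1$ and $\phi=0$. Choose a smooth $b_0\colon\mathbb R\to[0,1]$ with $b_0=0$ on $[-1,1]$ and $b_0=1$ outside $(-2,2)$. Choose $\beta\in C_c^\infty(-1,1)$ with $0\le\beta\le1$ and $\beta\not\equiv0$. Define
$$b_n(x):=n^24^{-n}\sum_{|k|\le2^{n+1}}\beta\big(8n^2(2^nx-k)\big)\quad(n\ge1),\qquad\xi_N:=-1+\sum_{n=0}^Nb_n\in K\cap C_c^\infty(\Omega).$$
Since $\|b_n\|_{C^{1,\alpha}}\le Cn^62^{-n(1-\alpha)}$, the $\xi_N$ converge to some $\xi\in K$ in $C^{1,\alpha}$ for every $\alpha<1$. For $n\ge1$, the support of $b_n$ meets $[-1,1]$ in a set of measure at most $1/(2n^2)$. Hence $E:=\{\xi=-1\}$ has positive measure.

We claim that $1+S(t)\xi\ge ct$ on $(0,1]\times\Omega$ for some $c>0$. Extend $\xi$ by zero. By comparison, $1+S(t)\xi$ dominates the convolution of $\min(1,1+\xi)$ with the heat kernel of $\mathbb R$. For $|x|\ge2$, this convolution is at least $1/2$. For $|x|\le2$ and $4^{-n}\le t\le4^{1-n}$, one bump of $b_n$ lies within distance $2\sqrt t$ of $x$. Its height is at most one, its mass is of order $8^{-n}$, and the kernel is of order $2^n$ on it. The claim follows.

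Now set $p(t):=\kappa(1-t)e_1$ and $\bar u:=-p$, and let $\bar y$ be the state with $\bar y(0)=\xi$. For small $\kappa>0$, the claim gives $\bar y\ge-1$. Put
$$j(t,y):=\tfrac12\|y-y_D(t)\|^2,\qquad y_D:=\bar y+\partial_tp-Ap\in C([0,1];H).$$
Then $\bar u$ is optimal even without the state constraint, so $F(0,\xi)=-\kappa e_1<0$. On the other hand, Theorem 4.3(ii) gives $F(0,\xi_N)\ge0$ on $E$ for all $N$. Thus $F(0,\cdot)$ is discontinuous at $\xi$, even with respect to the $C^{1,\alpha}$-norms.

**Example 4.6** (The infinite-horizon regulator). Suppose that $f\le0$. Let $V_\infty(\xi)$ be the minimum of
$$\frac12\int_0^\infty\big(\|y\|^2+\nu\|u\|^2\big)dt$$
under the constraints of (P). The control $u=0$ is admissible and has finite cost, and the minimizer is unique. Lemma 2.2 shows that $V_\infty$ is Lipschitz on bounded sets, because (2.4) does not increase $|v|$ when $f\le0$.

Take $j=\frac12\|\cdot\|^2$ and $\phi=V_\infty(\max(\cdot,\psi))$ in (P). By dynamic programming, the solutions of (P) are the restrictions of the infinite-horizon solutions. Hence (P) is uniquely solvable and $F$ does not depend on time. Theorems 4.2 and 4.3 thus provide a stationary optimal feedback law that is continuous at every point of $K\cap D$.

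## 5. APPLICATION TO SAMPLED CONTROL AND TO THE HJB EQUATION

Discontinuous feedback laws can be sensitive to arbitrarily small errors, and state constraints are a known cause of this in predictive control [13]. We show that the discontinuities of $F$ do no such harm. We use sample-and-hold solutions as in [11], combined with Lemma 2.2.

Let $G\colon[0,T)\times K\to U$ be given, and let $\tau=t_0<\dots<t_m=T$ have steps of length at most $\delta$. At time $t_k$, take any $\hat y_k\in K$ with $\|\hat y_k-y(t_k)\|\le\delta$. On $[t_k,t_{k+1})$, set $v:=G(t_k,\hat y_k)$ and continue $y$ by (2.3), starting from $y(\tau)=\xi$.

The applied control $u$ is (2.4). It is the held value, overridden by an ideal pointwise limiter where the state is at the bound. We call the admissible pair $(y,u)$ a *$\delta$-sampled pair* for $G$.

Call $G$ *regular* if it is bounded on bounded sets and if, at every $(t,\xi)\in[0,T)\times(K\cap D)$, it is continuous as a map on $[0,T)\times K$ and satisfies $G(t,\xi)\ge f$ a.e. on $\{\xi=\psi\}$. For $R>0$, let $N>0$ bound $\|G(t,\xi)\|$ on $\{\|\xi\|\le R+1\}$, and put
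$$G_R:=\frac{N}{\max(N,\|G\|)}\,G.$$
This map is bounded and $U$-valued.

**Lemma 5.1** (Limits of sampled pairs). *Let $G$ be regular, and let $(y_n,u_n)$ be $\delta_n$-sampled pairs for $G_R$ with $\delta_n\to0$. Then a subsequence of $y_n$ converges in $C([\tau,T];H)$ to the state of an admissible pair $(y,u)$. If $\|y\|\le R$ on $[\tau,T_1]$, then $u=G(\cdot,y)$ a.e. on this interval, and $u_n\to u$ in $L^2(\tau,T_1;H)$ along the subsequence.*

*Proof.* The held values $v_n$ and the controls $u_n$ are bounded in $L^\infty(\tau,T;H)$. Along a subsequence, $u_n\rightharpoonup u$ and $y_n\to y$ uniformly, and $(y,u)$ is admissible.

For a.a. $t$, we have $y(t)\in K\cap D$, and so $v_n(t)\to v(t):=G_R(t,y(t))$. Hence $v_n\to v$ in $L^2(\tau,T;H)$, and $y$ solves (2.3) with this $v$. On $(\tau,T_1)$, we have $v=G(\cdot,y)$. On the contact set, regularity gives $v\ge f$, while Lemma 2.2 gives $v\le f$. By (2.4), $u=v$ on $(\tau,T_1)$.

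On this interval, the non-negative functions $u_n-v_n$ thus tend to zero weakly, and hence in $L^1$. They are dominated by $|f|+|v_n|$, so they also tend to zero in $L^2$. ∎

**Theorem 5.2** (Robustness). *Let (P) be uniquely solvable, and let $(\bar y,\bar u)$ be optimal for $(\tau,\xi)$. Let $(y_n,u_n)$ be $\delta_n$-sampled pairs for $F$ that start at $(\tau,\xi)$, with $\delta_n\to0$. Then*
$$y_n\to\bar y\ \text{ in }C([\tau,T];H),\qquad u_n\to\bar u\ \text{ in }L^2(\tau,T;H),\qquad J(y_n,u_n)\to V(\tau,\xi).$$

*Proof.* By Theorem 4.3, $F$ is regular. Put $R:=\max_t\|\bar y(t)\|+1$, and assume $\delta_n\le1$. From the first sampling time at which $\|y_n\|>R$, if there is one, continue the pair with $F_R$ and exact measurements. This produces sampled pairs for $F_R$.

By Lemma 5.1 and the proof of Theorem 4.2, every limit $y$ equals $\bar y$ on each interval $[\tau,T_1]$ on which $\|y\|\le R$. By continuity, $y=\bar y$ on $[\tau,T]$. Hence the modification does not take place for large $n$, and Lemma 5.1 gives the assertions. ∎

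We now turn to the value function. A function $W\colon K\to\mathbb R$ is called Fréchet differentiable at $\xi$ if
$$W(\xi')=W(\xi)+(q,\xi'-\xi)+o(\|\xi'-\xi\|)\qquad(\xi'\in K)$$
for some $q=:\nabla W(\xi)\in H$. This $q$ is unique, since $K-\xi$ contains the positive cone of $H$.

For the rest of the section, we assume in addition:

**(C)** The function $j$ is continuous, and $j(t,\cdot)$ and $\phi$ are convex and continuously differentiable. Further, $U=L^2(\omega)$, with functions extended by zero. Either $\omega=\Omega$, or $f\le0$ and $\omega\subset\Omega$ is open with $|\partial\omega|=0$.

**Definition 5.3** (Classical solution). A continuous function $W\colon[0,T]\times K\to[0,\infty)$ is a *classical solution of the HJB problem* if $W(T,\cdot)=\phi$ on $K$ and the following hold.

(a) For $t<T$, $W(t,\cdot)$ is Fréchet differentiable on $K$. The map $\nabla W\colon[0,T)\times K\to H$ is bounded on bounded sets and continuous at every point of $[0,T)\times(K\cap D)$.

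(b) For $\xi\in K\cap D$, we have $W(\cdot,\xi)\in C^1([0,T))$ and, for all $t<T$,
$$\partial_tW(t,\xi)-(\nabla W(t,\xi),A\xi)-\frac1{2\nu}\|\mathbf 1_\omega\nabla W(t,\xi)\|^2+j(t,\xi)=0,\tag{5.1}$$
$$-\nu^{-1}\mathbf 1_\omega\nabla W(t,\xi)\ge A\psi\quad\text{a.e. on }\{\xi=\psi\}.\tag{5.2}$$

Equation (5.1) is the HJB equation of the problem without a state constraint. The constraint enters only through the domain $K$ and the boundary condition (5.2).

**Theorem 5.4** (Existence and uniqueness of a classical solution). *Under Assumption 2.1 and (C), the value function $V$ is the only classical solution of the HJB problem. Moreover,*
$$F=-\nu^{-1}\mathbf 1_\omega\nabla V\quad\text{on }[0,T)\times K.$$

*Proof.* *Step 1: A distinguished arc.* Since the costs are differentiable, we may take
$$\eta_\varepsilon=\nabla j(\cdot,y_\varepsilon)+y_\varepsilon-\bar y,\qquad\eta_\varepsilon^T=\nabla\phi(y_\varepsilon(T))$$
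in (3.8). If $\omega=\Omega$, then $p=-\nu\bar u$ is the only adjoint arc.

Otherwise, $f\le0$ and $\Omega_a\subset\omega$. By (3.9), $\mu_\varepsilon p_\varepsilon\ge0$, and $\mu_\varepsilon=0$ outside $\omega$. The energy estimate therefore bounds $p_\varepsilon$ in $L^2(\tau,T;H_0^1(\Omega))$, uniformly for bounded $\xi$. Let
$$Z:=\{w\in H_0^1(\Omega)\mid w=0\text{ a.e. in }\omega\}.$$
In the limit, $p\in L^2(\tau,T;H_0^1(\Omega))$ and
$$\int_\tau^T\big((p,\partial_tw)+a(p,w)-(\nabla j(t,\bar y),w)\big)dt=(\nabla\phi(\bar y(T)),w(T))\tag{5.3}$$
for all $w\in H^1(\tau,T;Z)$ with $w(\tau)=0$.

Only one arc has these properties. Indeed, the difference $r$ of two such arcs takes values in $Z$, since both equal $-\nu\bar u$ in $\omega$. The choice $w(t)=\int_\tau^tr\,ds$ then gives
$$\int_\tau^T\|r\|^2dt+\tfrac12a(w(T),w(T))=0.$$

In both cases, let $q(\tau,\xi):=p(\tau)$ for this distinguished arc. Then $F=-\nu^{-1}\mathbf 1_\omega q$. The uniform energy bound and (5.3) survive the limit in Lemma 3.4; here it suffices to consider test functions that vanish near $\tau$. Hence (3.11) holds with $q_n=q(\tau_n,\xi_n)$ and $q=q(\tau,\xi)$ for every convergent sequence in $[0,T)\times K$.

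*Step 2: The subgradient inequality.* Let $t>\tau$ be a time with $p_\varepsilon(t)\to p(t)$, and let $(y,u)$ be admissible for $(t,\xi')$. By (3.8),
$$
\begin{aligned}
&(\eta_\varepsilon^T,(y-y_\varepsilon)(T))+\int_t^T(\eta_\varepsilon,y-y_\varepsilon)\,dr\\
&\qquad=(p_\varepsilon(t),\xi'-y_\varepsilon(t))+\int_t^T\big((p_\varepsilon,u-u_\varepsilon)+(\mu_\varepsilon,y-y_\varepsilon)\big)dr.
\end{aligned}
$$
We have $\mu_\varepsilon(y-y_\varepsilon)\ge-\mu_\varepsilon z_\varepsilon$. Passing to the limit with (3.10), and using convexity and $p=-\nu\bar u$ in $\omega$, we get
$$V(t,\xi')\ge V(t,\bar y(t))+(p(t),\xi'-\bar y(t)).$$
Letting $t\searrow\tau$ gives
$$V(\tau,\xi')\ge V(\tau,\xi)+(q(\tau,\xi),\xi'-\xi)\qquad\forall\xi,\xi'\in K.\tag{5.4}$$

*Step 3: Property (a).* Let $\xi_n\to\xi$ in $K$, and write $q_n:=q(\tau,\xi_n)$ and $q:=q(\tau,\xi)$. On $\{\xi=\psi\}$, we have $\xi_n-\xi\ge0$. Applying (5.4) twice therefore gives
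$$
\begin{aligned}
0&\le V(\tau,\xi_n)-V(\tau,\xi)-(q,\xi_n-\xi)\le(q_n-q,\xi_n-\xi)\\
&\le\big(\|\mathbf 1_{\{\xi>\psi\}}(q_n-q)\|+\|(q_n-q)^+\|\big)\|\xi_n-\xi\|.
\end{aligned}
$$
By (3.11), $V(\tau,\cdot)$ is Fréchet differentiable at $\xi$ with gradient $q$. The gradient is bounded on bounded sets by (3.2).

Now let $\xi\in D$, and consider the set $B$ from the proof of Theorem 4.3. We showed there that $F(\tau,\xi)=u_a$ on $B$. As $u_a=-\infty$ in $\omega$, this gives $|B\cap\omega|=0$. By (3.1), $\vartheta=\infty$ in $\Omega\setminus\overline\omega$. Thus $|B|=0$, and (3.11) shows that $\nabla V$ is continuous at $(\tau,\xi)$.

*Step 4: Property (b).* Condition (5.2) is Theorem 4.3(ii). For $\xi\in K\cap D$ and $v:=F(\tau,\xi)$, we have $\bar y(\tau+h)=\xi+h(v-A\xi)+o(h)$. Dynamic programming and Step 3 give, respectively,
$$
\begin{aligned}
V(\tau+h,\bar y(\tau+h))-V(\tau,\xi)&=-h\,\ell(\tau,\xi,v)+o(h),\\
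V(\tau+h,\bar y(\tau+h))-V(\tau+h,\xi)&=h\,(q,v-A\xi)+o(h).
\end{aligned}
$$
Subtracting proves (5.1) for the right derivative in time. That derivative is continuous in $\tau$ by Step 3. Since $V(\cdot,\xi)$ is continuous, it belongs to $C^1([0,T))$.

*Step 5: Uniqueness.* Let $W$ be a classical solution, and let $(y,u)$ be admissible. On bounded sets, $W$ is Lipschitz in $\xi$, and (5.1) gives $|\partial_tW(t,\xi)|\le C(1+\|A\xi\|)$ for $\xi\in K\cap D$.

Given $\tau<t<s<T$, choose $r\in(t,s)$ such that $\|Ay(r)\|$ does not exceed its mean over $(t,s)$. Comparing through $W(t,y(r))$ and $W(s,y(r))$ yields
$$|W(s,y(s))-W(t,y(t))|\le C\int_t^s\big(1+\|\partial_ty\|+\|Ay\|\big)dr.$$
So $t\mapsto W(t,y(t))$ is locally absolutely continuous in $(\tau,T)$.

At almost every $t$, the state is differentiable and belongs to $D$. At such times, (a) and (b) justify the chain rule. Inserting (5.1) and integrating, we obtain
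$$W(T_1,y(T_1))+\int_\tau^{T_1}\ell(t,y,u)\,dt=W(\tau,\xi)+\frac\nu2\int_\tau^{T_1}\|u-G(t,y)\|^2dt\tag{5.5}$$
for all $T_1\le T$, where $G:=-\nu^{-1}\mathbf 1_\omega\nabla W$. For $T_1=T$, this shows $W\le V$.

The map $G$ is regular by (a) and (5.2). Choose $R>\|\xi\|+(2TW(\tau,\xi)/\nu)^{1/2}$, and let $(y,u)$ be a limit pair from Lemma 5.1. As long as $\|y\|\le R$ on $[\tau,T_1]$, the last integral in (5.5) vanishes. Since $W,j\ge0$, it follows that
$$\frac\nu2\int_\tau^{T_1}\|u\|^2dt\le W(\tau,\xi),$$
and so $\|y(T_1)\|<R$. We may therefore take $T_1=T$, which gives $V(\tau,\xi)\le J(y,u)=W(\tau,\xi)$. ∎

**Remark 5.5.**

- Example 4.5 satisfies (C). There, $V(0,\cdot)$ is convex and Fréchet differentiable at every point of $K$, but its gradient is discontinuous. This cannot happen on an open convex set. It also shows that Definition 5.3(a) cannot require continuity everywhere.
- Under (C), the feedback law depends on the behavior of the adjoint state only through $\mathbf 1_\omega\nabla V$. With finite control bounds, Theorems 4.2, 4.3 and 5.2 remain valid, but we do not claim that $V$ is differentiable.
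- We do not know the best exponent in Corollary 4.4, and Theorem 5.2 gives no rate. Boundary controls and two-sided state constraints are not covered.

## APPENDIX A. COMPACTNESS OF ADJOINT ARCS

A set $\mathcal B\subset H$ is *uniformly square integrable* if $\sup_{g\in\mathcal B}\|(|g|-k)^+\|\to0$ as $k\to\infty$. Relatively compact sets have this property. It is preserved under sums, and also under the semigroup, uniformly in $h\ge0$, because
$$|S(h)g|\le k+S(h)(|g|-k)^+.$$

**Lemma A.1** (A selection principle). *Let $\tau_n\to\tau<T$, and let $p_n\colon[\tau_n,T)\to H$ satisfy (3.2) and (3.3) with a common constant $L$.*

*(i) For each $T'<T$, the set $\{p_n(t)\mid n\in\mathbb N,\ \tau_n\le t\le T'\}$ is uniformly square integrable.*

*(ii) There are a subsequence and a right-continuous map $p\colon[\tau,T)\to H$ satisfying (3.2) and (3.3) such that $p_n(t)\to p(t)$ in $H$ for all but countably many $t\in(\tau,T)$.*

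*Proof.* (i) Fix $0<h<T-T'$. By (3.2), and by (3.3) with $\theta=-\nu M$,
$$|p_n(t)|\le\nu M+S(h)|p_n(t+h)|+r_n(t),\qquad\|r_n(t)\|\le Ch.$$
The middle term ranges over a relatively compact set. Since $h$ can be taken arbitrarily small, (i) follows.

(ii) Define $m_n(t):=(p_n(t),e_1)+(2+\lambda_1)Lt$. For $t<s$, put $g:=p_n(t)-S(s-t)p_n(s)$. From $|g|=2g^+-g$ and (3.2), we obtain
$$(|g|,e_1)\le m_n(s)-m_n(t).$$
In particular, the functions $m_n$ are non-decreasing. They are also uniformly bounded.

For $s\le T'$, the functions $g$ form a uniformly square integrable set by (i). As $e_1>0$, Vitali's theorem provides a continuous non-decreasing function $\varrho$, depending on $T'$, with $\varrho(0)=0$ and
$$\|p_n(t)-S(s-t)p_n(s)\|\le\varrho\big(m_n(s)-m_n(t)\big),\qquad\tau_n\le t<s\le T'.\tag{A.1}$$

By Helly's theorem and a diagonal argument, we may assume that $m_n\to m$ pointwise in $(\tau,T)$ and that $p_n(s)$ converges weakly for every rational $s\in(\tau,T)$. Let $I$ be the set of continuity points of $m$. Its complement in $(\tau,T)$ is countable.

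For $t\in I$ and rational $s>t$, the sequence $S(s-t)p_n(s)$ converges strongly. Thus (A.1) gives
$$\limsup_{n,k\to\infty}\|p_n(t)-p_k(t)\|\le2\varrho(m(s)-m(t)).$$
Letting $s\searrow t$ shows that $p_n(t)$ converges to some $\tilde p(t)$. The map $\tilde p$ satisfies (3.2), (3.3) and (A.1) on $I$, with $m$ in place of $m_n$.

Now let $t_0\in[\tau,T)$, and let $t,t',s\in I$ with $t_0<t,t'<s\le T'$. Then
$$\|\tilde p(t)-\tilde p(t')\|\le2\varrho\big(m(s)-m(t_0+)\big)+\big\|(S(s-t)-S(s-t'))\tilde p(s)\big\|.$$
Let first $t,t'\searrow t_0$ and then $s\searrow t_0$. It follows that
$$p(t_0):=\lim_{I\ni t\searrow t_0}\tilde p(t)$$
exists. The map $p$ is right-continuous and inherits (3.2) and (3.3). By (A.1), it agrees with $\tilde p$ on $I$. ∎
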